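# A Short Stability Proof for Composite Adaptive Bilateral Teleoperation with Consistent Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yin, Zhang, Dong and Johansson proposed a composite adaptive controller for teleoperators with time-varying delays. Their main theorem asserts synchronization and parameter convergence in free motion under a linear matrix inequality (LMI). Their design and proof take an auxiliary variable to be $z_i=P_i\tilde\theta_i$, where $\tilde\theta_i$ is the parameter error and $P_i\ge\kappa_iI$. Under these same relations, this paper derives the theorem from two energy estimates, without a Lyapunov–Krasovskii functional or Barbalat's lemma. The proof needs only a scalar consequence of the LMI and gives exponential convergence. The relation for $z_i$ is a real restriction: it agrees with the initial value $z_i(0)=0$ printed in the original update law only when the initial estimate is exact. Explicit solutions show that the theorem is false if that initial value is used in its place.

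## 1. Introduction

A bilateral teleoperator couples a master robot and a slave robot through a communication channel. Its controller has to synchronize the robots although their parameters are uncertain and their messages arrive late. Composite adaptation, due to Slotine and Li [2], handles the uncertainty by updating the estimates from both tracking and prediction errors. Later schemes identify the parameters when the regressor is exciting on one finite interval [3, 4].

Variable delays have been treated in several ways. Nuño et al. [5] analyzed proportional-plus-damping control by integrating the energy and bounding the delay terms with $\mathcal L_2$ norms of the velocities. Sarras et al. [6] treated adaptive control by including the position error in the Lyapunov function. Lyapunov–Krasovskii functionals remain in common use for adaptive teleoperators [7]. Li et al. [1] combined such a functional with a composite update law. Their proof of [1, Theorem 4], the only one known to me, uses a four-part functional, Jensen's inequality, a matrix inequality and four applications of Barbalat's lemma.

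This paper makes three contributions. First, it gives a shorter proof of that theorem for *consistent* initial data, meaning data that satisfy the relations $z_i=P_i\tilde\theta_i$ and $P_i\ge\kappa_iI$ used in the original proof. Second, under the same restriction, it weakens the LMI to a scalar inequality and obtains exponential convergence. Third, it shows that the literal statement of [1], with $z_i(0)=0$ and an arbitrary initial estimate, is false.

The tools are known. The energy of each robot is that of [2], and the two energy balances below also occur in [1]. The $\mathcal L_2$ treatment of the delay and the form of the scalar condition follow [5]. The step from an integral bound to exponential decay is the classical argument associated with Datko [8]; see [9] for nonlinear versions. Each of these steps is proved here.

Section 2 describes the model and Section 3 the controller. Section 4 contains the theorem and its proof. Section 5 gives the counterexamples, and Section 6 concludes.

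**Notations:** The index $i\in\{m,s\}$ denotes the master or the slave, and $j$ always denotes the other robot. The Euclidean norm and the induced matrix norm are written $|\cdot|$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$.

## 2. Problem Formulation and Preliminaries

In free motion the robots obey

$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^n. \tag{1}
$$

The properties assumed in [1] are the following. The proof will not need P3.

- **P1.** $M_i$ is symmetric and $\rho_i^mI\le M_i\le\rho_i^MI$ for positive constants $\rho_i^m,\rho_i^M$.
- **P2.** $\dot M_i-2C_i$ is skew symmetric.
- **P3.** $|C_i(q_i,x)y|\le c_i|x||y|$ for a constant $c_i$.
- **P4.** The left side of (1) equals $Y_{io}(q_i,\dot q_i,\ddot q_i)\theta_i$, with a known regressor $Y_{io}$ and a constant parameter vector $\theta_i$.

**Assumption 1.** The delay $T_i$ of the signals sent by robot $i$ is $C^1$, and there are positive constants $h_i,d_i$ with
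$$
0\le T_i(t)\le h_i,\qquad |\dot T_i(t)|\le d_i<1 .
$$

Put $h=\max\{h_m,h_s\}$. As usual, the model functions and regressors are locally Lipschitz, and the initial history of $q_i$ is $C^1$ on $[-h,0]$.

## 3. Adaptive Control Design

The controller is that of [1]. Define

$$
e_i=q_i-q_j(t-T_j),\qquad e_{vi}=\dot q_i-\dot q_j(t-T_j),\qquad \eta_i=\dot q_i+\lambda_ie_i . \tag{2}
$$

The gains $\lambda_i>0$ are scalars, as they are in the LMI and the proof of [1]. Let $Y_i(q_i,\dot q_i,e_i,e_{vi})$ be the regressor with
$$
Y_i\theta_i=\lambda_iM_ie_{vi}+\lambda_iC_ie_i-G_i .
$$
The torque and the update laws are

$$
\begin{aligned}
\tau_i&=-Y_i\hat\theta_i-K_i\eta_i,\\
\dot{\hat\theta}_i&=\Gamma_i\big(Y_i^T\eta_i+(\xi_i+\delta_i)z_i\big), & \xi_i&=\alpha_i|Y_i^T\eta_i|/\kappa_i,\\
\dot z_i&=-\mu_iz_i+Y_{io}^T(\tau_i-Y_{io}\hat\theta_i)-P_i\dot{\hat\theta}_i,\\
\dot P_i&=-\mu_iP_i+Y_{io}^TY_{io}, & \mu_i&=\mu_{i0}\big(1-\kappa_i|P_i^{-1}|\big).
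\end{aligned}\tag{3}
$$

Here $K_i,\Gamma_i,P_i(0)$ are symmetric positive definite and $\alpha_i,\delta_i,\kappa_i,\mu_{i0}>0$. Write $k_i=\lambda_{\min}(K_i)$ and $\tilde\theta_i=\theta_i-\hat\theta_i$. Since $\dot e_i=e_{vi}+\dot T_j\dot q_j(t-T_j)$, equations (1)–(3) give

$$
M_i\dot\eta_i+C_i\eta_i+K_i\eta_i=Y_i\tilde\theta_i+\lambda_i\dot T_jM_i\dot q_j(t-T_j). \tag{4}
$$

The closed loop is a retarded differential equation. It has a unique maximal solution, which can be continued as long as the state stays in a compact set on which $P_i>0$ [10, Chapter 2].

The design and the proof in [1] rest on the relations

$$
z_i=P_i\tilde\theta_i,\qquad P_i\ge\kappa_iI . \tag{5}
$$

Call the initial data *consistent* if (5) holds at $t=0$. In that case (5) holds along the whole solution. Indeed, (3) and $\tau_i=Y_{io}\theta_i$ give

$$
\frac{d}{dt}(z_i-P_i\tilde\theta_i)=-\mu_i(z_i-P_i\tilde\theta_i). \tag{6}
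$$

Also, wherever $0<\lambda_{\min}(P_i)<\kappa_i$ we have $\mu_i<0$ and hence $\dot P_i\ge0$, so $\lambda_{\min}(P_i)$ cannot fall below $\kappa_i$. Consequently $0\le\mu_i\le\mu_{i0}$ and $\dot P_i\le Y_{io}^TY_{io}$.

**Remark 2.** In [1] the variable $z_i$ is introduced by the identity in (5), but its differential equation is printed with $z_i(0)=0$. The two agree only if $\tilde\theta_i(0)=0$. Section 4 keeps the identity, as the proof in [1] does, and allows any $\tilde\theta_i(0)$. Section 5 examines the other reading.

## 4. Stability Analysis

Set

$$
g_i=\frac{\rho_j^M\,d_i}{k_j\sqrt{1-d_i}},\qquad H=h_m+h_s+g_m+g_s .
$$

The idea of the proof is that the variation of $T_i$ costs no more than an additional delay $g_i$. Thus $H$ acts as a round-trip delay. In this notation the LMI of [1] asks for positive definite $R_m,R_s$ such that

$$
\Pi=\begin{bmatrix}\Pi_m&0&0&-I\\0&\Pi_s&-I&0\\0&-I&-R_m/h_m&0\\-I&0&0&-R_s/h_s\end{bmatrix}<0,
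\qquad \Pi_i=\Big(\lambda_jg_i^2-\frac1{\lambda_i}\Big)I+h_iR_i. \tag{7}
$$

**Theorem 3.** *Let the system (1)–(3) satisfy P1–P4 and Assumption 1, with consistent initial data. Suppose that (7) is feasible or, more generally, that*

$$
\lambda_m\lambda_sH^2<4. \tag{8}
$$

*Then the solution exists for all $t\ge0$, and the following claims hold.*

1. *The signals $q_i,\dot q_i,\ddot q_i,e_i,e_{vi},\eta_i,\tau_i,\hat\theta_i,z_i,\xi_i,\mu_i$ are bounded, and $q_m-q_s$, $\dot q_i$ and $\tilde\theta_i$ tend to zero exponentially.*

2. *With $\gamma_i=\lambda_{\min}(\Gamma_i)$ and $\chi_i=\lambda_{\max}(\Gamma_i)/\gamma_i$,*
$$
|\tilde\theta_i(t)|\le\frac{\sqrt{\chi_i}}{\alpha_i}\qquad\text{for all}\quad t\ge\frac{\ln\max\{1,\alpha_i|\tilde\theta_i(0)|\}}{\gamma_i\delta_i\kappa_i}.
$$

**Proof.** To see that (7) implies (8), let $\ell=\sqrt{\lambda_m\lambda_s}$, take a unit vector $u$, and evaluate $\Pi$ at
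$$
\zeta=\operatorname{col}\{\sqrt{\lambda_m}\,u,\ \sqrt{\lambda_s}\,u,\ -h_m\sqrt{\lambda_m}\,u,\ -h_s\sqrt{\lambda_s}\,u\}.
$$
The matrices $R_i$ cancel. Since $\ell^2g_i^2\ge2\ell g_i-1$,

$$
0>\zeta^T\Pi\zeta=\sum_i(\ell^2g_i^2-1+2\ell h_i)\ge2\ell H-4. \tag{9}
$$

From now on only (8) is used. Put

$$
e=q_m-q_s,\qquad L_i=\int_{t-T_i}^t\dot q_i,\qquad V_i=\tfrac12\eta_i^TM_i\eta_i+\tfrac12\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i,
$$

and measure the size of the error by

$$
N(t)=\Big(|e(t)|^2+\sum_iV_i(t)+\sum_i\int_{t-h}^t|\dot q_i|^2\Big)^{1/2}.
$$

Fix $0\le a\le b$ in the interval of existence. Let $\|\cdot\|$ be the norm of $\mathcal L_2[a,b]$, and let $x_i$ be the norm of $\dot q_i$ in $\mathcal L_2[a-h,b]$. The letter $c$ denotes constants independent of $a$, $b$ and the solution. We have

$$
\|L_i\|\le h_ix_i,\qquad \|\dot q_i(\cdot-T_i)\|\le \frac{x_i}{\sqrt{1-d_i}}. \tag{10}
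$$

The first bound is the triangle inequality applied to $|L_i(t)|\le\int_0^{h_i}|\dot q_i(t-r)|\,dr$. The second follows from the substitution $r=t-T_i(t)$.

*Step 1: the energy of each robot.* By (3)–(5) and P2,
$$
\dot V_i=-\eta_i^TK_i\eta_i-(\xi_i+\delta_i)\tilde\theta_i^TP_i\tilde\theta_i+\lambda_i\dot T_j\,\eta_i^TM_i\dot q_j(t-T_j).
$$
Integrating over $[a,b]$ and using Cauchy–Schwarz and (10) gives

$$
V_i(b)+k_i\|\eta_i\|^2+\delta_i\kappa_i\|\tilde\theta_i\|^2\le N(a)^2+k_i\lambda_ig_jx_j\|\eta_i\|. \tag{11}
$$

For nonnegative numbers, $y^2\le A^2+By$ implies $y\le A+B$. Hence

$$
\|\eta_i\|/\lambda_i\le g_jx_j+cN(a). \tag{12}
$$

*Step 2: the energy of the coupling.* The definitions (2) can be written as

$$
\frac{\dot q_m}{\lambda_m}+e=\frac{\eta_m}{\lambda_m}-L_s,\qquad
\frac{\dot q_s}{\lambda_s}-e=\frac{\eta_s}{\lambda_s}-L_m. \tag{13}
$$

By (10) and (12), the right side for robot $i$ has $\mathcal L_2$ norm at most $(g_j+h_j)x_j+cN(a)$. Multiply the two equations by $\dot q_m^T$ and $\dot q_s^T$, add, and integrate. The terms containing $e$ combine into $e^T\dot e$. Since $x_i^2-N(a)^2\le\|\dot q_i\|^2\le x_i^2$, the result is

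$$
\tfrac12|e(b)|^2+\Big(\frac{x_m^2}{\lambda_m}+\frac{x_s^2}{\lambda_s}-Hx_mx_s\Big)\le cN(a)\big(N(a)+x_m+x_s\big).
$$

Condition (8) says exactly that the quadratic form in parentheses is positive definite. Therefore $x_m$, $x_s$ and $|e(b)|$ are at most $cN(a)$. The same bound follows for $V_i(b)^{1/2}$, $\|\eta_i\|$ and $\|\tilde\theta_i\|$ from (11) and (12), and then for $\|e\|$ from (13). Finally, the term $\int_{t-h}^t|\dot q_i|^2$ is at most $x_i^2$ at $t=b$, and its integral over $[a,b]$ is at most $hx_i^2$. With P1, these bounds give a constant $c_0$, independent of $a$ and $b$, such that

$$
N(b)^2+\int_a^bN(t)^2dt\le c_0N(a)^2. \tag{14}
$$

*Step 3: decay.* Applied on $[t,b]$, (14) gives $N(b)^2\le c_0N(t)^2$. Integrating over $t\in[a,b]$ and using (14) again,
$$
(b-a)N(b)^2\le c_0^2N(a)^2 .
$$
Thus $N$ shrinks by a factor of at least two over every interval of length $4c_0^2$, and
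$$
N(t)\le c\,2^{-t/(4c_0^2)}N(0).
$$
By P1, (13) and $|L_i|\le\sqrt h\,N$, the quantities $|e|,|e_i|,|\eta_i|,|\tilde\theta_i|,|\dot q_i|$ are at most $cN$, so they decay exponentially.

In particular $\dot q_i$ is integrable, so $q_i$ is bounded. By continuity, $e_{vi},Y_i,\xi_i,\tau_i,\ddot q_i$ and $Y_{io}$ are bounded in turn. Then $P_i$ grows at most linearly, and $z_i=P_i\tilde\theta_i$ is bounded. Together with $P_i\ge\kappa_iI$, these bounds exclude a finite maximal time of existence. This proves Claim 1.

For Claim 2, let $U_i=\gamma_i\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i$, so that $U_i\le|\tilde\theta_i|^2\le\chi_iU_i$. By (3) and (5),
$$
\dot U_i\le2\gamma_i|Y_i^T\eta_i|\,|\tilde\theta_i|\,\big(1-\alpha_i|\tilde\theta_i|\big)-2\gamma_i\delta_i\kappa_iU_i .
$$
The first term is nonpositive whenever $U_i\ge\alpha_i^{-2}$. Hence
$$
U_i(t)\le\max\big\{\alpha_i^{-2},\ |\tilde\theta_i(0)|^2\exp(-2\gamma_i\delta_i\kappa_it)\big\},
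$$
which gives the claim. ∎

**Remark 4.** Under (5), Theorem 3 contains both claims of [1, Theorem 4]. The domain specified there for $\operatorname{col}\{\tilde\theta_m,\tilde\theta_s\}$ is a ball $\Omega_\theta$ about the origin of radius at least $\sqrt{2\max_i\chi_i}/\min_i\alpha_i$. Claim 2 therefore gives an explicit time of entry into it. Step 3 also establishes the boundedness of $q_i$ and $P_i\tilde\theta_i$, which [1] uses without proof. The gain matrix $P_i$ itself need not be bounded, as Example 6 shows.

**Remark 5.** Condition (8) is strictly weaker than (7). By (9), the LMI forces $\ell(h_m+h_s)<1$. Condition (8) admits any $\ell(h_m+h_s)<2$ once $k_m$ and $k_s$ are large enough.

## 5. Counterexamples

Both examples use the printed initial value $z_i(0)=0$ and satisfy every stated hypothesis of [1, Theorem 4].

### 5.1. Failure of parameter convergence

**Example 6.** Let each robot be a pendulum $\theta_{i1}\ddot q_i+\theta_{i2}\cos q_i=\tau_i$, so that
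$$
Y_{io}=[\ddot q_i,\ \cos q_i],\qquad Y_i=[\lambda_ie_{vi},\ -\cos q_i].
$$
Take any gains and delays satisfying Assumption 1 and (7). Start from the zero history with $P_i(0)=\kappa_iI$, $\hat\theta_{i2}(0)=\theta_{i2}$ and any $\hat\theta_{i1}(0)$. Substitution shows that the solution is
$$
q_i\equiv0,\qquad \hat\theta_i\equiv\hat\theta_i(0),\qquad z_i\equiv0,\qquad \mu_i\equiv0,\qquad P_i=\operatorname{diag}(\kappa_i,\kappa_i+t).
$$
The inertia error is constant and may be arbitrarily large. It need not tend to zero or enter $\Omega_\theta$.

If $\hat\theta_{i1}(0)=\theta_{i1}$, the data are consistent and $P_i$ is still unbounded. So $P_i$ cannot be counted among the bounded signals under either reading. Ogri et al. [11] observed such growth for a related forgetting rule.

### 5.2. Failure of boundedness and synchronization

**Example 7.** Define scalar functions $\eta,\vartheta,q$ by
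$$
\dot\eta=-\eta/\vartheta,\qquad \dot\vartheta=\eta\dot\eta-(\eta\dot\eta+1)(\vartheta+2),\qquad \dot q=\eta-2q,
$$
with $\eta(0)=1$, $\vartheta(0)=-2$ and $q(0)=0$. At $\vartheta=-2$ we have $\dot\vartheta=\eta^2/2>0$, and at $\vartheta=-1$ we have $\dot\vartheta=-1$. Hence $\vartheta$ stays in $[-2,-1]$, we have $\eta/2\le\dot\eta\le\eta$, and the solution is global.

From $\ddot q+2\dot q=\dot\eta\ge\frac12\exp(t/2)$ and $\dot q(0)=1$, comparison gives $\dot q\ge\frac15\exp(t/2)$. The formula $\varphi_m(q(t))=-\ddot q(t)$ therefore defines a smooth function on $[0,\infty)$. Extend it smoothly to $\mathbb R$ and put $\varphi_s(r)=-\varphi_m(-r)$.

Consider the robots $\theta_i(\ddot q_i+\varphi_i(q_i))=\tau_i$ with $\theta_i=1$ and $T_i\equiv0$. They satisfy P1–P4. Set all controller constants and $P_i(0)$ equal to $1$, so that $Y_{io}=\ddot q_i+\varphi_i(q_i)$ and $Y_i=e_{vi}-\varphi_i(q_i)$. With $h_i=d_i=1/4$ and $R_i=\rho_i^M=1$, the matrix $\Pi$ splits into two copies of
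$$
\begin{bmatrix}-2/3&-1\\-1&-4\end{bmatrix}<0 .
$$
Now take
$$
q_m=-q_s=q,\qquad \hat\theta_i=\vartheta,\qquad z_i=-(\vartheta+2),\qquad P_i=1 .
$$
Then $\eta_m=-\eta_s=\eta$, $Y_m=-Y_s=\dot\eta$, $\xi_i=\eta\dot\eta$, and $Y_{io}=\tau_i=\mu_i=0$. Thus (1)–(3) hold with $z_i(0)=0$. The position error and both velocities are unbounded, and $\tilde\theta_i\ge2$ for all time. The example uses a negative initial estimate and an unbounded $G_i$, both of which the hypotheses of [1] allow.

**Remark 8.** Consistency means that $\theta_i=\hat\theta_i(0)+P_i(0)^{-1}z_i(0)$, so it cannot be arranged at the start without information that determines $\theta_i$. Theorem 3 therefore does not give identification without excitation.

Consistency can instead be reached from measurements. Start with $P_i=0$ and $z_i=0$, and hold $\mu_i=0$ until $P_i=\int_0^tY_{io}^TY_{io}\ge\kappa_iI$. By (6), the identity $z_i=P_i\tilde\theta_i$ holds throughout. If the solution reaches a time at which both robots have met this threshold, Theorem 3 applies from that time. This is an interval excitation condition of the kind used in [3, 4].

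## 6. Conclusion

For consistent initial data, the free-motion theorem of Li et al. follows from two energy estimates and the positivity of a quadratic form in two real variables. The argument yields exponential convergence under the scalar condition (8), which their LMI implies. With $z_i(0)=0$ and an inexact initial estimate, boundedness, synchronization and parameter convergence can all fail.
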